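\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exponential Lower Bounds for the Difference Between Submodular Minima, with Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Narasimhan and Bilmes, and later Iyer and Bilmes, showed that every set function is a difference between two submodular functions. We ask the corresponding question for optimization problems: is the optimal value, as a function of the input weights, a difference between two submodular minima of moderate size? For weights of bounded precision it always is. For real weights we prove unconditional lower bounds, which allow arbitrary auxiliary elements and arbitrary submodular functions. Minimizing a modular function minus a graph cut on $n$ elements needs size $2^{\Theta(n)}$, an explicit linear program in $n$ variables needs size $2^{\Omega(n)}$, and shortest paths need size $n^{\Theta(\log n)}$. The bounds extend to adaptive randomized procedures. With submodular minimizations of total size $s$ in each round, exact minimization of such a difference takes $\Theta(n/\log s)$ rounds, which plain comparisons already achieve. Finally, we show that submodular flows need size $2^{\Omega(\sqrt n)}$ to express a linear program, even with subtraction.
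\end{abstract}

\section{Introduction}

A standard way to solve a discrete problem in machine learning is to rewrite it, often with auxiliary variables, as a minimum cut or another submodular minimization. Recall that $f$ is submodular if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$, and modular if equality always holds~\cite{fuj}. Subtraction greatly enlarges this class, since every set function is a difference between submodular functions, or a DS function~\cite{nb,ib}. The decomposition does not make minimization easy, however, because the two parts share their argument.

This paper asks whether the two parts can be minimized separately. A \emph{problem} consists of a finite set $Z\subset\R^d$ of solutions with fixed costs $c(z)$. Its input is a weight vector $w$ in an open set $\Omega\subseteq\R^d$, and its value is
\begin{equation}\label{eq:problem}
\Phi(w)=\min_{z\in Z}\,[c(z)+\ip wz].
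\end{equation}
For a set function $v$ on $n$ elements, the problem is $\Phi_v(w)=\min_X[v(X)+w(X)]$. We want to know how large $|S|+|S'|$ must be in an identity
\begin{equation}\label{eq:diff}
\Phi(w)=\min_{Y\subseteq S}f_w(Y)-\min_{Y\subseteq S'}g_w(Y)\qquad\text{for all }w\in\Omega,
\end{equation}
where $f_w$ and $g_w$ are submodular and depend affinely on $w$. More generally, we allow $r$ adaptive rounds of such minimizations, with $s$ elements in each round. The question arises in several settings.

\begin{itemize}
\item \textbf{DS minimization:} The submodular-supermodular procedure~\cite{nb} and the modular-modular procedure~\cite{ib} solve one submodular minimization per iteration. One may hope that auxiliary elements, better decompositions or many parallel restarts would give an exact method with few iterations.

\item \textbf{Differences of linear programs:} Hertrich and Loho~\cite{hl} studied the analogue of~\eqref{eq:diff} with two linear programs, and asked for lower bounds. Subtraction is powerful there~\cite{bhkl}. Weighted matching is a difference of two small linear programs~\cite{vef}, although a single program for it must be exponentially large~\cite{roth}.

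\item \textbf{Modeling with cuts and flows:} Fiorini and Pashkovich~\cite{fp} proved lower bounds for formulations by uncapacitated flows. They asked about capacitated flows, and for separations between modeling tools such as flows and polymatroid intersection.

\item \textbf{Networks with optimization layers:} Consider a network with $r$ layers, whose units compute ReLUs or minimum cut values of affine functions of earlier outputs. It is an $r$-round procedure in our sense.
\end{itemize}

Two earlier methods come closest to this question. Extension complexity~\cite{fmptw,roth} gives exponential bounds for one linear program, but the example of matching shows that these need not survive subtraction. (Exponential bounds that allow subtraction are obtained in~\cite{bhkl} for certain matroids, where one round of comparisons finds the optimum.) Mulmuley~\cite{mul} and Mulmuley and Shah~\cite{ms} bound parallel time by counting the linear pieces of $\Phi$ along a line. That count is of no use here, since a single minimum cut already has exponentially many pieces~\cite{car}. We know of no earlier unconditional superpolynomial bound on~\eqref{eq:diff} for an explicit problem.

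In Section~\ref{sec:lattice} we show that a lattice of minimizers shrinks by a constant factor under a suitable random perturbation. Section~\ref{sec:model} defines the procedures, and shows that~\eqref{eq:diff} has a small solution on every grid of bounded precision. Section~\ref{sec:adv} turns shrinkage into a general lower bound. In Section~\ref{sec:results} we deduce the following.
\begin{center}
\begin{tabular}{lll}
\hline
Problem & Size in~\eqref{eq:diff} & Rounds of size $s$\\
\hline
Modular minus graph cut, $n$ elements & $2^{\Theta(n)}$ & $\Theta(n/\log s)$\\
A linear program, $n$ variables & $2^{\Omega(n)}$ & $\Omega(n/\log s)$\\
Shortest path, $n$ vertices & $n^{\Theta(\log n)}$ & $\Theta(\log^2n/\log s)$\\
Assignment, $n\times n$ & $n^{\Omega(\log n)}$ & $\Omega(\log^2n/\log s)$\\
\hline
\end{tabular}
\end{center}
The tight bounds on rounds hold for $n^5\le s\le2^n$ and $2n^3\le s\le n^{\log n}$, respectively. If submodular flow problems are allowed as well, the first two problems still need size $2^{\Omega(\sqrt n)}$ and $\Omega(n/\log^2s)$ rounds.

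\section{Lattices of Minimizers}\label{sec:lattice}

A \emph{lattice} is a nonempty family of subsets of a finite set that is closed under union and intersection. The minimizers of a submodular function on a lattice again form a lattice. A map $a:\cL\to\R^d$ is \emph{modular} if each of its coordinates is.

\subsection{Blocks}

Take a maximal chain $Y_0\subset\dots\subset Y_k$ in $\cL$. Call $B_i=Y_i\setminus Y_{i-1}$ a \emph{block}, and put $a_{B_i}=a(Y_i)-a(Y_{i-1})$. The following fact is classical~\cite{fuj}.

\begin{lemma}\label{lem:blocks}
Every $Y\in\cL$ is the union of $Y_0$ and some blocks. If $a$ is modular, then $a(Y)=a(Y_0)+\sum_{B\subseteq Y}a_B$.
\end{lemma}
\begin{proof}
Maximality gives $Y_0\subseteq Y\subseteq Y_k$. The set $(Y\cap Y_i)\cup Y_{i-1}$ is in $\cL$ and lies between $Y_{i-1}$ and $Y_i$. Hence $Y$ either misses $B_i$ or contains it. The difference $a(Y\cap Y_i)-a(Y\cap Y_{i-1})$ is zero in the first case. In the second it equals $a_{B_i}$, by modularity applied to $Y\cap Y_i$ and $Y_{i-1}$. Now sum over $i$.
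\end{proof}

Applying the lemma to two maximal chains shows that the blocks and their vectors do not depend on the chain. Call a block \emph{live} if $a_B\ne0$, and let $\kappa(\cL)$ be the number of live blocks. Then $\kappa(\cL)=0$ exactly when $a$ is constant on $\cL$.

\subsection{Shrinkage}

We say that $u\in\R^d$ \emph{hits} a vector $x$ if $\ip ux\ne0$, and hits a block $B$ if it hits $a_B$.

\begin{lemma}\label{lem:shrink}
Let $a$ be modular on $\cL$, and let $\cL'$ be the lattice of minimizers of $\ip u{a(Y)}$ over $Y\in\cL$. If $u$ hits $j$ blocks of $\cL$, then $\kappa(\cL')\le\kappa(\cL)-j/2$.
\end{lemma}
\begin{proof}
A block $B'$ of $\cL'$ is the difference of two nested members of $\cL'$. Hence it is a union of blocks of $\cL$, its vector is the sum of theirs, and $\ip u{a_{B'}}=0$. In particular, $B'$ cannot contain exactly one block that is hit. A live $B'$ therefore contains two blocks that are hit, or a live block that is not hit. The blocks of $\cL'$ are disjoint, so $\kappa(\cL')\le j/2+(\kappa(\cL)-j)$.
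\end{proof}

We will use this lemma as Subbotovskaya~\cite{sub} used the shrinkage of Boolean formulas under random restrictions.

\section{Submodular Procedures}\label{sec:model}

We make the model generous. It may use any real constants, and all discrete computation between rounds is free.

\begin{definition}
A \emph{query} of size $s$ is a function $f_w(Y)=f_0(Y)+\ip w{a(Y)}$ on a lattice of subsets of a set with at most $s$ elements. Its answer at $w$ is the family of all minimizers of $f_w$.

An \emph{$(r,s)$-procedure} is a decision tree of depth at most $r$ that branches on the answers to queries of size $s$. Each query must be submodular for every $w\in\Omega$ that reaches it. Each leaf outputs an affine function of $w$.

A randomized procedure is a discrete distribution over such trees. It \emph{computes} $\Phi$ if, for each $w\in\Omega$, it outputs $\Phi(w)$ with probability at least $2/3$.
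\end{definition}

Below, procedures may always be randomized. Outputting an optimal solution is a special case of computing $\Phi$. A query of size one compares two affine functions of $w$. Parallel queries merge into one by adding them on disjoint ground sets. Thus~\eqref{eq:diff}, and indeed any signed sum of submodular minima of total size $s$, gives a $(1,s)$-procedure. Once a query is answered, its minimum is a known affine function of $w$, which later queries may use. A procedure also remains one after an affine substitution for $w$.

The DS decomposition makes this model universal at bounded precision. The bit extraction in the next proof is in the spirit of Carstensen's parametric cuts~\cite{car}.

\begin{lemma}\label{lem:grid}
Every real function $\phi$ on $\{0,\dots,2^B-1\}^d$ has the form~\eqref{eq:diff} on that grid, with $|S|=|S'|=2dB$.
\end{lemma}
\begin{proof}
For one coordinate $\omega$ of $w$, take binary variables $y_i,z_i$ for $0\le i<B$, and set
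\[
E_i=y_i\Big(2^i-\tfrac12-\omega+\sum_{j>i}2^j(1-z_j)\Big)
+z_i\Big(\omega-2^i+\tfrac12-\sum_{j>i}2^jy_j\Big).
\]
Every product of two binary variables has a negative coefficient, so $E_i$ is submodular. Call level $i$ correct if $y_i$ is bit $i$ of $\omega$ and $z_i=1-y_i$. When all higher levels are correct, the correct setting of level $i$ minimizes $E_i$ with a margin of at least $1/2$. Also, $E_i$ does not involve lower levels. So for large $K$, the unique minimizer of $\sum_iK^iE_i$ has every level correct.

Add these functions over the $d$ coordinates to obtain $E_w$. Let $\psi(Y)$ be the value of $\phi$ at the point encoded by the $y$-variables of $Y$. By~\cite[Lemma 3.1]{ib}, $\psi=f-g$ for some submodular $f,g$. For large $M$ and every $w$ in the grid, $ME_w+f$ and $ME_w+g$ have the same minimizer as $E_w$. Their minima differ by $\phi(w)$.
\end{proof}

A lower bound must therefore use weights on widely separated scales. We construct such weights next.

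\section{An Adversary for Submodular Procedures}\label{sec:adv}

Throughout this section, $0\in\Omega$.

\subsection{Hitting sequences}

Given $u_1,\dots,u_T\in\R^d$, let $Z_0$ be the set of minimizers of $c$. Let $Z_t$ be the set of minimizers of $\ip{u_t}z$ over $z\in Z_{t-1}$.

\begin{definition}
A random process with finitely many outcomes that produces $u_1,\dots,u_T$ is a \emph{$(\delta,T)$-hitting sequence} for the problem if
\begin{enumerate}
\item[(i)] given any history before step $t$, and for every $x\ne0$, the vector $u_t$ hits $x$ with probability at least $\delta$; and
\item[(ii)] $|Z_T|\ge2$ with probability at least $0.9$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:adv}
If a problem has a $(\delta,T)$-hitting sequence, then every $(r,s)$-procedure computing it satisfies $r(2\ln s+3)>\delta T/10$.
\end{theorem}
\begin{proof}
Suppose not, and first fix a deterministic tree. Put $w_t(\eta)=\sum_{j\le t}\eta^ju_j$. For a query $Q$, let $\cL_0(Q)$ be the family of minimizers of $f_0$. Let $\cL_t(Q)$ be the family of minimizers of $\ip{u_t}{a(Y)}$ over $\cL_{t-1}(Q)$. For all small $\eta>0$, the answer to $Q$ at $w_t(\eta)$ is $\cL_t(Q)$.

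Call $Q$ \emph{settled} at time $t$ if $a$ is constant on $\cL_t(Q)$. All members of $\cL_t(Q)$ then define the same affine function of $w$. Consequently no later vector changes this family, and for each small $\eta$ the answer is constant in a neighborhood of $w_t(\eta)$.

Let $Q_1$ be the root and $\tau_0=0$. Let $\tau_i\ge\tau_{i-1}$ be the first time at which $Q_i$ is settled, with $\tau_i=\infty$ if there is none up to $T$. At that time move to the child $Q_{i+1}$ given by the answer $\cL_{\tau_i}(Q_i)$.

\emph{The current query is modular on its minimizers.} Let $\tau=\tau_{i-1}$ and $w^*=w_\tau(\eta)$, with $\eta$ small. All earlier queries are settled, so a whole neighborhood of $w^*$ reaches $Q_i$. Its function $f_w$ is submodular throughout this neighborhood. In particular, $\cL_\tau(Q_i)$ is a lattice. For $X,Y$ in this lattice, the affine function
\[
w\mapsto f_w(X)+f_w(Y)-f_w(X\cup Y)-f_w(X\cap Y)
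\]
is nonnegative near $w^*$ and zero at $w^*$. Its gradient must vanish, so $a$ is modular on $\cL_\tau(Q_i)$.

\emph{Each query settles quickly.} There are at most $s$ live blocks at time $\tau$. By (i) and Lemma~\ref{lem:shrink}, each step multiplies their expected number by at most $1-\delta/2$. The expected number of times $t<T$ with $\tau_{i-1}\le t<\tau_i$ is therefore at most
\[
\sum_{k\ge0}\min\{1,se^{-\delta k/2}\}\le1+\frac2\delta(\ln s+1)\le\frac{2\ln s+3}\delta .
\]
The sum over all $r$ queries is at most $T/10$. By Markov's inequality, we reach a leaf by time $T$ with probability at least $0.9$. With probability at least $0.8$, we also have two distinct points $z,z'\in Z_T$.

\emph{The leaf is wrong.} In that event let $u=z-z'$, choosing the pair by a fixed rule from $Z_T$. (If $|Z_T|=1$, take $u=0$.) For small $\eta$, both inputs $w_T(\eta)\pm\eta^{T+1}u$ reach our leaf. On either input, the output and $\Phi$ are polynomials in $\eta$ for small $\eta$. The two coefficients of $\eta^{T+1}$ in the output sum to zero, since the output is affine. The two coefficients in $\Phi$ sum to
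\[
\min_{x\in Z_T}\ip ux-\max_{x\in Z_T}\ip ux\le-\|u\|_2^2<0 .
\]
So for at least one sign, the output is wrong for all small $\eta$.

Now choose the sign uniformly and average over the random tree. By Fatou's lemma, the error probability has lower limit at least $0.4$ as $\eta\to0$. The distribution of the input does not depend on the tree. Hence some fixed input has error probability above $1/3$, a contradiction.
\end{proof}

\subsection{Submodular flows}

Take a digraph $(N,E)$ with at most $s$ arcs and finite lower and upper bounds on each arc. Let $\rho$ be submodular on a lattice containing $\emptyset$ and $N$, with $\rho(\emptyset)=\rho(N)=0$. A \emph{submodular flow}~\cite{eg} is a vector $y\in\R^E$ within the bounds whose net inflow into each set $X$ of the lattice is at most $\rho(X)$. A \emph{flow query} minimizes $\ip{c_0+Aw}y$ over this polytope, assumed nonempty, and returns the optimal face. Capacitated minimum cost flow, assignment, and weighted matroid and polymatroid intersection are special cases.

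For these queries we adapt the girth-doubling argument that Fenner, Gurjar and Thierauf~\cite{fgt} used to derandomize isolation; see also~\cite{gtv}. Here the map $A$ is arbitrary, so we count the images of short cycles instead of the cycles themselves.

\begin{theorem}\label{thm:flow}
If a problem has a $(\delta,T)$-hitting sequence, then every $(r,s)$-procedure computing it that may also ask flow queries satisfies $r\log^2(2s)=\Omega(\delta T)$.
\end{theorem}
\begin{proof}
Put $a(y)=A^\top y$, and define faces $F_0\supseteq F_1\supseteq\cdots$ in the same way as the families $\cL_t$. The query is settled when $a$ is constant on $F_t$. By the preceding proof, it suffices to show that this takes $O(\log^2(2s)/\delta)$ steps in expectation, from any starting time.

The sets $X$ whose constraints are tight throughout $F_t$ form a lattice, and its blocks partition $N$. Shrink each block to a vertex, keeping loops, and delete the arcs that are at a bound throughout $F_t$. Call the resulting digraph $G_t$. By Lemma~\ref{lem:blocks}, the vectors parallel to $F_t$ are exactly the circulations of $G_t$, with entries of either sign. An integer circulation $y$ is a sum of signed cycles of total length $\|y\|_1$.

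Say that time $t$ is \emph{$\lambda$-good} if $a(y)=0$ for every integer vector $y$ parallel to $F_t$ with $\|y\|_1\le\lambda$. If $\lambda\ge s$, the query is then settled. Note that if $y$ is parallel to $F_t$, none of $u_1,\dots,u_t$ hits $a(y)$.

There are at most $(2s)^4$ nonzero images of integer vectors with $\|y\|_1\le2$. Once all of them have been hit, the time is $2$-good.

Next suppose that time $\tau$ is $\lambda$-good, with $\lambda$ even. Two walks in $G_\tau$ of length at most $\lambda/2$ with the same endpoints have the same image under $a$. (Walks may use arcs backwards, with a minus sign.) A cycle of length at most $2\lambda$ splits into four such walks, so its image is determined by four vertices. Hence the set $\Gamma$ of nonzero images of these cycles has at most $(2s)^4$ members.

Let $t$ be a time by which every member of $\Gamma$ has been hit. Let $y$ be an integer vector parallel to $F_t$ with $\|y\|_1\le2\lambda$, and decompose it into cycles of $G_\tau$. At most one of them is longer than $\lambda$, and the others have image zero. So $a(y)\in\Gamma\cup\{0\}$. Since $a(y)$ has not been hit, it is zero. Thus time $t$ is $2\lambda$-good.

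There are at most $\log_2(2s)$ phases. By (i), each lasts $O(\log(2s)/\delta)$ steps in expectation.
\end{proof}

\section{Theoretical Results}\label{sec:results}

It remains to construct long hitting sequences. Each step must hit every direction with constant probability and still leave many solutions tied. For the first two problems, error-correcting codes achieve this.

\subsection{Hardness of DS minimization}

\begin{lemma}\label{lem:code}
Let $H$ be an $m\times n$ real matrix in which every nonzero kernel vector has at least $\delta n$ nonzero entries, where $\delta\le1/2$. Choose $i_t\in\{1,\dots,n\}$ and $y_t\in\{0,1\}^m$ uniformly and independently. Let $\sigma_t=\pm1$ depend on $i_t$ and the past. Then the vectors $u_t=\sigma_te_{i_t}+H^\top y_t$ satisfy condition~(i).
\end{lemma}
\begin{proof}
We have $\ip{u_t}x=\sigma_tx_{i_t}+\ip{y_t}{Hx}$. If $Hx\ne0$, flipping a suitable bit of $y_t$ changes this value, so it is nonzero with probability at least $1/2$. If $Hx=0$ and $x\ne0$, it is nonzero with probability at least $\delta$.
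\end{proof}

On a set where $Hz$ is constant, minimizing $\ip{u_t}z$ is the same as minimizing $\sigma_tz_{i_t}$. Each step thus fixes only one coordinate.

\begin{theorem}\label{thm:ds}
For all large $n$ there is a set function $v$ on $n$ elements, equal to a modular function minus a graph cut function and with integer values of magnitude $O(n^2)$, with the following property. On any open $\Omega\ni0$, every $(r,s)$-procedure computing $\Phi_v$ has
\[
r\log(2s)=\Omega(n).
\]
In particular, \eqref{eq:diff} requires size $2^{\Omega(n)}$. If flow queries are allowed, then $r\log^2(2s)=\Omega(n)$. The implied constants are absolute.
\end{theorem}
\begin{proof}
We use a random expander code, as in~\cite{ss}. Let $m=\lfloor n/20\rfloor$. Each column of $H$ is the sum of three independent, uniformly chosen standard basis vectors of $\R^m$.

If a set of $k$ columns is the support of a kernel vector, every row picked by these columns is picked at least twice. At most $3k/2$ rows are then picked. For $3k/2\le m$, the probability that this happens for some set of $k$ columns is at most
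\[
\Big(\frac{en}k\Big)^k\Big(\frac{2em}{3k}\Big)^{3k/2}\Big(\frac{3k}{2m}\Big)^{3k}\le\Big(C\sqrt{k/n}\Big)^k,
\]
where $C$ is absolute. For a small constant $\delta>0$, the sum over $1\le k\le\delta n$ is below one. So we can fix an $H$ that satisfies the hypothesis of Lemma~\ref{lem:code}.

For $x\in\{0,1\}^n$, the vector $Hx$ has nonnegative integer entries with sum at most $3n$. It takes at most $\binom{3n+m}m\le(61e)^{n/20}\le2^{n/2}$ values. Choose a value $b$ that is taken at least $2^{n/2}$ times, and define
\[
v(X)=\|H1_X-b\|_2^2-\|b\|_2^2 .
\]
For binary variables, $2x_ix_j=x_i+x_j-|x_i-x_j|$. Hence $v$ is a modular function minus the cut function with edge weights $(H^\top H)_{ij}\ge0$.

Here $Z_0=\{x\in\{0,1\}^n:Hx=b\}$. Use the vectors of Lemma~\ref{lem:code}, with $\sigma_t$ chosen to favor the more common value of coordinate $i_t$ in $Z_{t-1}$. Then $|Z_t|\ge|Z_{t-1}|/2$. This is a $(\delta,\lfloor n/2\rfloor-1)$-hitting sequence, so Theorems~\ref{thm:adv} and~\ref{thm:flow} apply.
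\end{proof}

By affine substitution, the same bounds hold for the explicit problem of minimizing a quadratic function on $\{0,1\}^n$ whose coefficients form the input. This is most probable explanation in a binary pairwise model.

\subsection{Hardness of linear programming}

The obstruction does not come from NP-hardness. For $n=4k$, let
\[
P_n=\Big\{(p(1),\dots,p(n)):\ \deg p\le2k,\ \ p(i)\ge0\text{ for }1\le i\le n,\ \ \sum_ip(i)=1\Big\}.
\]
Equivalently, $P_n=\{x\ge0:Hx=0,\ \sum_ix_i=1\}$, where $H$ takes finite differences of order $2k+1$. The entries of $H$ are integers with $O(n)$ bits.

\begin{theorem}\label{thm:lp}
The lower bounds of Theorem~\ref{thm:ds} hold for $\Phi(w)=\min_{x\in P_n}\ip wx$.
\end{theorem}
\begin{proof}
Let $Z$ be the vertex set of $P_n$, with $c=0$. A nonzero polynomial of degree at most $2k$ has at most $n/2$ roots, so Lemma~\ref{lem:code} applies with $\delta=1/2$. Take $\sigma_t=1$ and $T=k-1$.

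Let $q(\xi)=\prod_{t\le T}(\xi-i_t)^2$. After normalization, $q(\xi)$ and $\xi q(\xi)$ give two distinct points of $P_n$ that vanish at every $i_t$. Hence $Z_T$ is the vertex set of a face with at least two points, and we have a $(1/2,k-1)$-hitting sequence.
\end{proof}

In particular, $P_n$ is described by $n$ inequalities, yet it is not a projection of any capacitated flow polytope or polymatroid intersection of size $2^{o(\sqrt n)}$. It is not even a Minkowski summand of such a projection, because the optimal face of a sum determines the optimal face of each summand. This is a separation of the kind sought in~\cite{fp}.

\subsection{Hardness of assignment and shortest paths}

We now separate flows from submodular minimization. The role of the code is played by the cycle space of a random digraph that slowly approaches criticality.

\begin{lemma}\label{lem:perc}
Let $Z$ be a finite set of nonnegative circulations in the complete loopless digraph on $n$ vertices. Suppose that $Z$ contains $0$ and every directed cycle, and let $c=0$. For large $n$, this problem has a $(1/6,T)$-hitting sequence with $T=\Theta(\log^2n)$.
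\end{lemma}
\begin{proof}
Set
\[
L=\lceil n^{1/10}\rceil,\qquad h=\frac{\ln n}{100},\qquad \epsilon_t=(1-1/h)^t,\qquad p_t=\frac{1+\epsilon_t}n .
\]
Let $T$ be the last $t$ with $\epsilon_t\ge L^{-1/2}$, so that $T=\Theta(\log^2n)$. Give the arcs independent uniform labels in $[0,1]$, and let $D_t$ consist of the arcs with label at most $p_t$. Let $C_t$ consist of the arcs that lie on a directed cycle of length $L$ in $D_t$.

A \emph{cycle} without qualification may traverse arcs in either direction. It is \emph{short} at time $t$ if its length is at most $h/\epsilon_t$. Let $B_t$ be the union of the short cycles contained in $C_t$, and put
\[
E_t=C_t\setminus(B_0\cup\dots\cup B_t).
\]
These sets decrease with $t$. With fresh uniform choices $\pi_t(i)\in\{0,1\}$ and $y_t(i,j)\in\{1,2\}$, define
\[
u_t(i,j)=\pi_t(j)-\pi_t(i)+y_t(i,j)\,\mathbf 1[(i,j)\notin E_t].
\]
The history after step $t$ consists of $D_0,\dots,D_t$ and the choices of $\pi$ and $y$ so far. The terms in $\pi_t$ cancel on circulations, and $0\in Z$. So for $t\ge1$, the set $Z_t$ consists of the members of $Z$ supported in $E_t$.

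\emph{Condition (i).} Fix $x\ne0$. If $x$ is not a circulation, then $\pi_t$ makes $u_t$ hit it with probability at least $1/2$. Given $E_t$, if $x$ is not supported in $E_t$, then $y_t$ does the same.

It remains to treat a circulation $x$ supported in $E_{t-1}$. Its support contains a cycle, which must be longer than $h/\epsilon_{t-1}$. Given the history, each arc of $D_{t-1}$ is missing from $D_t$ independently with probability $1-p_t/p_{t-1}\ge\epsilon_{t-1}/(2h)$. So the cycle loses an arc with probability at least $1-e^{-1/2}>1/3$. Hence $x$ is hit with probability at least $1/6$.

\emph{A branching estimate.} Fix $t\le T$, and write $\epsilon=\epsilon_t$ and $p=p_t$. Let $N$ be the total size of a branching process with offspring distribution $\mathrm{Bin}(n,p)$. Put $q=1-\E e^{-N/L}$. Conditioning on the first generation gives $1-q=e^{-1/L}(1-pq)^n$. Taking logarithms, for $n\ge16$ we obtain
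\[
q+q^2/2\le1/L+(1+\epsilon)q+q^2/4 .
\]
Since $1/L\le\epsilon^2$, this forces $q\le5\epsilon$. Therefore
\begin{equation}\label{eq:gw}
\Pr[N\ge L]\le\frac q{1-1/e}\le8\epsilon .
\end{equation}

\emph{There are few short cycles.} Fix a cycle of length $k\le h/\epsilon$ in the complete digraph, and condition on its presence in $D_t$. Call one of its vertices a source if both of its cycle arcs leave it, and a sink if both enter it. Suppose that there are $j$ sources and sinks in total.

Mark the vertices of the cycle as touched. From each source in turn, grow a cluster backwards by breadth-first search in $D_t$. Examine arcs one at a time, and only those that come from untouched vertices. Mark each discovered vertex as touched. Stop when the cluster has $L$ vertices, which we call a success, or when the search dies out. Then do the same forwards from each sink.

The clusters are disjoint, and no arc is examined twice. By~\eqref{eq:gw}, each search succeeds with conditional probability at most $8\epsilon$. Let $N_1$ be the number of successes. Let $N_2$ be the number of unexamined arcs of $D_t$ that are not on the cycle and have both ends touched.

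Suppose that the cycle lies in $C_t$. Then each of its vertices can be reached from at least $L$ vertices, counting itself. So if the search from a source dies out, some arc of $D_t$ enters its cluster from outside. This is not a cycle arc, because the only cycle vertex in the cluster is a source. It was not examined, because every examined arc of $D_t$ lies within one cluster. Its tail is touched, since otherwise the search would have examined it. Thus it is counted in $N_2$. The same reasoning applies to sinks. An arc enters at most one cluster and leaves at most one, so $N_1+2N_2\ge j$.

At most $kL\le hL^{3/2}$ vertices are touched, and the unexamined arcs remain independent. Given the searches, for large $n$,
\[
\E\,\epsilon^{-2N_2}\le(1+p\epsilon^{-2})^{h^2L^3}\le\exp(2h^2L^4/n)\le2 .
\]
Also $\E\,\epsilon^{-N_1}\le9^j$. By Markov's inequality, the cycle lies in $C_t$ with conditional probability at most $2(9\epsilon)^j$.

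There are at most $2\binom kj$ orientations with $j$ sources and sinks. The expected number of cycles of length $k$ in $C_t$ is therefore at most
\[
(np)^k\sum_j4\binom kj(9\epsilon)^j\le4e^{10\epsilon k}\le4n^{1/10}.
\]
It follows that $\E|B_t|\le4h^2Ln^{1/10}$. So with probability $1-o(1)$, the set $B_0\cup\dots\cup B_T$ has fewer than $n^{3/10}$ arcs.

\emph{Condition (ii).} Define $p'$ by $(np')^L=\sqrt n$. For large $n$ we have $p'\le p_T$. Let $W$ count the directed $L$-cycles whose labels are all at most $p'$. Its mean is $\mu=(1-o(1))\sqrt n/L$.

Condition on one such cycle. A different one that shares an arc with it shares $k\ge1$ maximal paths, which are vertex-disjoint. There are at most $L^{3k}$ choices for these paths and their positions in the second cycle. If they have $j$ arcs in all, the remaining vertices and arcs contribute at most $n^{L-j-k}(p')^{L-j}\le n^{1/2-k}$. So the expected number of such second cycles is at most $\sqrt n\sum_{k\ge1}(L^3/n)^k=o(1)$.

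Consequently the expected number of overlapping pairs is $o(\mu)$, and $\operatorname{Var}W\le(1+o(1))\mu$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ there are at least $\mu/4>n^{3/10}$ arc-disjoint directed $L$-cycles in $D_T$. One of them avoids $B_0\cup\dots\cup B_T$ and hence lies in $E_T$. Together with $0$, it gives $|Z_T|\ge2$.
\end{proof}

\begin{theorem}\label{thm:sp}
Consider the $n\times n$ assignment problem, or the shortest path problem from $1$ to $n$ with arcs $(i,j)$ for all $i<j$. In either case let the weights range over $(0,1)$. Every $(r,s)$-procedure computing the optimal value has $r\log(2s)=\Omega(\log^2n)$. In particular, \eqref{eq:diff} requires size $n^{\Omega(\log n)}$.
\end{theorem}
\begin{proof}
For assignment, use the costs $\frac12$ on the diagonal and $\frac12+w_{ij}$ elsewhere. Up to a constant, the value is the minimum of $\ip wz$ over unions $z$ of vertex-disjoint directed cycles, including the empty union. Apply Lemma~\ref{lem:perc} and Theorem~\ref{thm:adv}.

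For shortest paths, choose $m=\Theta(n^{1/3})$ with $m^2(m+1)+2\le n$. Take a source, a sink, and vertices $(a,b,k)$ for $1\le a,b\le m$ and $0\le k\le m$. Join $(a,b,k)$ to $(a,b',k+1)$ with length $w_{bb'}$ whenever $b\ne b'$. Join the source to each $(a,a,0)$, and each $(a,a,k)$ to the sink, with length zero. The shortest path is then the cheapest closed walk with at most $m$ arcs, possibly empty, on $m$ vertices. Lemma~\ref{lem:perc} applies to that problem.

Pad this graph to $n$ vertices and number them in topological order, with the source first and the sink last. Give all missing forward arcs length $1/4$, so that they are not used when $w$ is near $0$. Finally, add $(j-i)/(2n)$ to each arc $(i,j)$. This adds the same constant to every path and, for $w$ near $0$, puts all lengths in $(0,1)$.
\end{proof}

Each of these two problems is a single flow query of size $O(n^2)$. So the factor $\log^2(2s)$ in Theorem~\ref{thm:flow} cannot be improved in general.

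\subsection{Matching upper bounds}

The first upper bound unrolls a dynamic program.

\begin{lemma}\label{lem:formula}
Any expression built by minima and sums from $k$ occurrences of affine functions of $w$ is the minimum of one query of size $k-1$.
\end{lemma}
\begin{proof}
By induction we write the expression as $\ell+\min_Y\sum_{e\in Y}\ell_e$. Here $Y$ ranges over the down-closed sets of a poset with $k-1$ elements, and $\ell$ and the $\ell_e$ are affine. Suppose that two subexpressions have posets $P,P'$ and offsets $\ell,\ell'$. For their sum, take the disjoint union with offset $\ell+\ell'$. For their minimum, keep the offset $\ell$ and place a new element above all of $P$ and below all of $P'$. Give it the weight $\ell'-\ell-\sum_{e\in P}\ell_e$.
\end{proof}

On a bounded $\Omega$, large penalties enforce the order relations, and the query becomes an ordinary minimum cut problem. In particular, every $\Phi_v$ has the form~\eqref{eq:diff} with size below $2^n$.

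For shortest paths, let $d_k(i,j)$ be the distance using at most $2^k$ arcs. Then $d_{k+1}(i,j)=\min_{i\le l\le j}[d_k(i,l)+d_k(l,j)]$. By Lemma~\ref{lem:formula}, one round of size $n^2(2n)^b$ advances $k$ by $b$. This gives size $n^{O(\log n)}$ in~\eqref{eq:diff}, and $O(1+\log^2n/\log s)$ rounds for all $s\ge2n^3$.

The second upper bound is a parallel form of the inference argument of Kane, Lovett and Moran~\cite{klm}. We include the proof for completeness.

\begin{theorem}\label{thm:upper}
Suppose that the vectors $\hat z=(z,c(z))$ have integer entries of magnitude at most $M$, where $M\ge1$. Let the integer $K$ satisfy $2^{K-1}>(4MK+1)^{d+1}$, and let $s\ge K^4$. Then a randomized procedure computes $\Phi$ in $\lceil4\log|Z|/\log s\rceil+1$ rounds of $s$ comparisons.
\end{theorem}
\begin{proof}
Take any $K$ solutions, with repetitions allowed, and sort them by increasing value at $w$. Put $\Delta_i=\hat z_{i+1}-\hat z_i$. By the choice of $K$, two different subsets of indices give the same sum of the $\Delta_i$. Hence $\Delta_j=\sum_{i<j}\gamma_i\Delta_i$ for some $j$ and some $\gamma_i\in\{-1,0,1\}$. It follows that
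\[
\hat z_{j+1}-\hat z_1=\sum_{i<j}(1+\gamma_i)\Delta_i .
\]
All coefficients are nonnegative. So the comparisons among $z_1,\dots,z_j$ already imply that $z_{j+1}$ is no better than $z_1$.

Maintain a set of candidates, initially $Z$. In each round, sample $m=\lfloor\sqrt s\rfloor$ candidates uniformly and independently, and compare all pairs. Keep one best sample. Discard every other candidate that the outcomes imply is no better than it. An optimal solution always remains.

Among any $m+1$ samples, the first paragraph shows that all but at most $K-1$ are implied to be no better than another sample by the comparisons among the remaining $m$. By symmetry, the expected fraction of candidates that survive, apart from the one kept, is at most $K/(m+1)\le s^{-1/4}$. After $\lceil4\log|Z|/\log s\rceil$ rounds, the expected number of candidates is at most $3$. With probability at least $2/3$ there are at most $9$, and one more round compares them all.
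\end{proof}

For the function in Theorem~\ref{thm:ds} we may take $K=O(n\log n)$. Its optimal number of rounds is thus $\Theta(n/\log s)$ for all $n^5\le s\le2^n$. Replacing $s$ comparisons by an arbitrary submodular minimization on $s$ elements saves at most a constant factor.

\section{Discussion}

The universality of DS decompositions holds for optimal values on every grid of bounded precision, and fails exponentially for real weights. The cause of the failure is that the minimizers of a submodular function form a lattice. A perturbation that hits the blocks of this lattice must remove them or merge them, so the ties are used up after logarithmically many scales.

Our bounds concern exact computation with queries that depend affinely on real weights. They imply nothing about bit complexity or approximation, and Lemma~\ref{lem:grid} shows that unbounded precision is necessary. Three questions remain open. We do not know whether assignment needs exponential size in~\eqref{eq:diff}, or whether the bound $2^{\Omega(\sqrt n)}$ for submodular flows can be raised to $2^{\Omega(n)}$. It would also be interesting to allow products of input weights, as Mulmuley's model does.

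\end{document}
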